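# The Sample Complexity of Learning Multivariate Mixtures Under Non-Interactive Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the covariance structure of a multivariate mixture governs the cost of learning it under non-interactive local differential privacy (LDP). For a set $\mathcal S$ of covariance matrices in fixed dimension $d$, let $\mathrm{Sh}(\mathcal S)$ be the integral of the upper envelope of the densities $\mathcal N(0,\Sigma^{-1})$, $\Sigma\in\mathcal S$. For every $\mathcal S$, mixtures of $m$ log-concave distributions with covariances in $\mathcal S$ can be learned agnostically from $\mathrm{Sh}(\mathcal S)\,\mathrm{poly}(m/\alpha)/\varepsilon^2$ users, up to one logarithmic factor. For every semialgebraic $\mathcal S$, the factor $\mathrm{Sh}(\mathcal S)$ is necessary, already for a constant number of Gaussians.

Consequently, every semialgebraic covariance model has a cost that is either polylogarithmic or polynomial in the ratio $\kappa$ of the largest to the smallest standard deviation. For linear models of the precision matrix, the cost is polylogarithmic exactly when their positive semidefinite cone is polyhedral. For unrestricted Gaussian mixtures it is $\widetilde\Theta(m^2\kappa^{d-1}/(\varepsilon^2\alpha^2))$.

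## 1 Introduction

Mixtures of Gaussian or log-concave components are standard models in density estimation. In several dimensions, such a model comes with a choice of covariance structure. The components may be spherical, axis-aligned, close to a low-dimensional subspace, Markov with respect to a graph, or unrestricted. Since the choice is rarely exactly right, one wants *agnostic* learners, which compete with the best approximation in the model.

In the local model of differential privacy, each user randomizes their own data point before sending it. A protocol is *non-interactive* if all randomizers are chosen before any report is seen. Such a protocol cannot first find the shape of a component and then adapt its questions to that shape.

Afzali, Ashtiani and Sabato [AAS26] showed that this restriction costs little on the real line. They learn univariate Gaussian and log-concave mixtures with a number of users that is polylogarithmic in the range of the parameters. Their method rests on the fact that every interval is a short union of intervals from one fixed hierarchy. A multivariate component also has an orientation, which suggests the following questions:

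> Which covariance structures keep the polylogarithmic dependence in higher dimensions? When it is lost, what replaces it?

**Summary of our contribution.** We answer both questions with one formula, valid in every fixed dimension. The upper bound holds for every set of covariances. The matching lower bound holds for every set described by polynomial equations and inequalities, which includes all the examples above. For unrestricted covariances, the formula reduces up to constants to
$$\int_{|\xi|\le\kappa}\frac{d\xi}{1+|\xi|}.$$
This integral grows like $\log\kappa$ on the line and like $\kappa^{d-1}$ in every higher dimension.

**Paper organization.** Section 2 defines the problem, Section 3 summarizes the results, and Section 4 discusses earlier work. After the preliminaries in Section 5, Sections 6 and 7 develop the private query mechanism and the learners. Section 8 presents the lower bound, and Section 9 evaluates the formula. All proofs are in the appendices.

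## 2 Locally private agnostic learning of multivariate mixtures

Throughout, $\varepsilon,\alpha,\beta\in(0,1)$, $\kappa\ge2$ and $R\ge1$.

**Definition 2.1 (Non-interactive LDP).** A non-interactive $\varepsilon$-LDP protocol consists of independent randomized maps $\mathcal M_1,\dots,\mathcal M_n$ into standard Borel spaces, such that
$$\Pr[\mathcal M_i(x)\in E]\le e^\varepsilon\Pr[\mathcal M_i(x')\in E]\qquad\text{for all }i,x,x',E.$$
The server computes its output from $\mathcal M_1(X_1),\dots,\mathcal M_n(X_n)$.

Let the $X_i$ be i.i.d. from $P$. A protocol is a *$(\Gamma,\alpha,\beta)$-agnostic learner* for a class $\mathcal F$ if, for every $P$, its output satisfies
$$d_{\rm TV}(\widehat P,P)\le\Gamma\inf_{f\in\mathcal F}d_{\rm TV}(f,P)+\alpha$$
with probability at least $1-\beta$. A *realizable* learner needs this only for $P\in\mathcal F$. A learner is *proper* if $\widehat P\in\mathcal F$.

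We choose units in which the largest permitted standard deviation is one.

**Definition 2.2 (Covariance models and mixture classes).** A *covariance model* is a nonempty set $\mathcal S$ of symmetric $d\times d$ matrices satisfying $\kappa^{-2}I\preceq\Sigma\preceq I$. The class $\mathcal L_m(\mathcal S,R)$ consists of mixtures of $m$ log-concave densities, each with mean in $[-R,R]^d$ and covariance in $\mathcal S$. The subclass with Gaussian components is $\mathcal G_m(\mathcal S,R)$.

A model is *semialgebraic of complexity $b$* if it is a Boolean combination of at most $b$ polynomial inequalities of degree at most $b$ in the entries of $\Sigma$. The coefficients are arbitrary reals.

**Definition 2.3 (Dual Shtarkov integral).** Let $\varphi_K$ be the density of $\mathcal N(0,K)$. Define
$$\mathrm{Sh}(\mathcal S):=\int_{\mathbb R^d}\sup_{\Sigma\in\mathcal S}\varphi_{\Sigma^{-1}}(\xi)\,d\xi.$$

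In universal coding, the logarithm of such an envelope integral is the minimax regret [Sht87]. Here it is taken over the normalized *Fourier transforms* of the centered Gaussians in the model.

## 3 Main results and contributions

Our main result identifies $\mathrm{Sh}(\mathcal S)$ as the price of the covariance model.

**Theorem 3.1 (Informal version of Theorems 7.2 and 8.1).** Fix $d$, a sufficiently large constant $m$, and a sufficiently small constant $\alpha$. Let $\mathcal S$ be semialgebraic of bounded complexity, and let $R\ge C\log^2\kappa$. For both $\mathcal G_m(\mathcal S,R)$ and $\mathcal L_m(\mathcal S,R)$, the least number $n$ of users of a non-interactive $\varepsilon$-LDP $(3,\alpha,0.1)$-agnostic learner satisfies
$$\Omega\!\left(\frac{\mathrm{Sh}(\mathcal S)}{\varepsilon^2}\right)\le n\le O\!\left(\frac{\mathrm{Sh}(\mathcal S)\log(R\kappa)}{\varepsilon^2}\right).$$

The upper bound holds for arbitrary $\mathcal S$ and is polynomial in $m/\alpha$. For arbitrary $\mathcal S$ we also prove a lower bound of order $\mathrm{Sh}(\mathcal S)^{1/d}/\varepsilon^2$. So, with no regularity assumption, polylogarithmically many users suffice if and only if $\mathrm{Sh}(\mathcal S)$ is polylogarithmic.

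**Theorem 3.2 (Dichotomy, informal version of Theorems 9.2 and 9.3).** For each fixed semialgebraic covariance structure, $\mathrm{Sh}=\Theta(\kappa^a\log^j\kappa)$ for a rational $a\in[0,d-1]$ and an integer $j\ge0$. Suppose the precision matrices range over a linear space containing $I$. Then $a=0$ if the positive semidefinite matrices in that space form a polyhedral cone, and $a\ge1$ otherwise.

For $d\ge2$, Section 9 gives the following values.

| Covariance structure | $\mathrm{Sh}(\mathcal S)$ |
|---|---|
| Spherical | $\Theta(\log\kappa)$ |
| Diagonal | $\Theta(\log^d\kappa)$ |
| Diagonally dominant precision matrix | $\log^{O(1)}\kappa$ |
| Graphical model with at least one edge | $\Omega(\kappa)$ |
| Spherical plus rank $k$, for $1\le k\le d-1$ | $\Theta(\kappa^k)$ |
| Unrestricted | $\Theta(\kappa^{d-1})$ |

For models closed under rotations, we also determine the dependence on $m$ and $\alpha$.

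**Theorem 3.3 (Gaussian mixtures, informal version of Theorems 7.3 and 8.1).** Let $\mathcal S$ be rotation invariant and semialgebraic of bounded complexity. For $m$ and $R$ large enough and $\alpha\le1/400$, the sample complexity of $(4,\alpha,0.1)$-agnostic learning of $\mathcal G_m(\mathcal S,R)$ is
$$\widetilde\Theta\!\left(\frac{m^2\,\mathrm{Sh}(\mathcal S)}{\varepsilon^2\alpha^2}\right).$$
For unrestricted covariances this is $\widetilde\Theta(m^2\kappa^{d-1}/(\varepsilon^2\alpha^2))$. Once $m$ is at least polylogarithmic, the same rate holds for realizable learning.

Taking $d=1$ recovers the Gaussian mixture rate of [AAS26] up to logarithms.

Our results concern sample complexity only. The server runs a minimum-distance estimator that we do not claim is efficient. Constants and powers of logarithms depend on $d$. Outside the setting of Theorem 3.3, our upper and lower bounds have different powers of $m/\alpha$.

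## 4 Related work

The closest work is [AAS26], which combines the hierarchical range queries of [CKS19] with piecewise polynomial approximation [CDSS14]. It obtains computationally efficient univariate learners, and a lower bound quadratic in $m$. Earlier work treats a single univariate Gaussian [JKMW19] and smoothness classes [DJW18, BDKS20].

Two generic methods apply to multivariate mixtures. Estimating a full histogram costs a power of $R\kappa$ for every model in our table. Locally private hypothesis selection [GKK+20, KPRW25] on a cover costs a power of $R\kappa$ whose exponent grows with $m$. In the central model, by contrast, Gaussian mixtures have logarithmic dependence on $R\kappa$ for every covariance structure [BKSW19].

Edmonds, Nikolov and Ullman [ENU20] characterize non-interactive release of a given set of linear queries by a factorization norm. Our mechanism is a factorization mechanism in their sense. A density learner is not required to answer any prescribed query, so our lower bound needs a separate argument. Dagan and Feldman [DF20] prove non-interactive lower bounds for linear classification and convex optimization in high dimension. Ours already apply in the plane.

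We borrow several ideas.

- The randomizer uses random Fourier features [RR07], which have been used for private sketching [CSH+22].
- The decoder is a minimum-distance estimator [DL01].
- Averaging over translations and applying Plancherel's theorem is the Fourier method of discrepancy theory [BC87]. A contrast between logarithmic and polynomial growth is familiar there, and [MN12] uses discrepancy to study private range counting.
- The proof of Lemma 8.4 adapts a device of Katz and Rogers [KR18] from work on the Kakeya problem. It pairs a Jacobian that is polynomial in an auxiliary variable with a bound on the multiplicity of a semialgebraic map.

## 5 Preliminaries

The letters $C,c$ denote positive constants that may change from line to line. They depend only on $d$ unless we say otherwise. We write $B(x,r)$ for the open Euclidean ball and $\widehat f(\xi)=\int f(x)e^{-i\langle\xi,x\rangle}dx$. Set $\theta=(e^\varepsilon-1)/(e^\varepsilon+1)\ge\varepsilon/4$.

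For positive definite matrices,
$$K\preceq K'\preceq tK\quad\Longrightarrow\quad\varphi_K\le t^{d/2}\varphi_{K'}.\tag{5.1}$$
In particular, $1\le\mathrm{Sh}(\mathcal S)\le\kappa^d$.

The Gaussian profile in Definition 2.3 can be replaced by other profiles. With $\sup\emptyset=0$, let
$$v(\xi):=\sup\{\sqrt{\det\Sigma}:\ \Sigma\in\mathcal S,\ |\Sigma^{1/2}\xi|<1\}.$$

**Lemma 5.1 (Change of profile).** Let $\phi:[0,\infty)\to(0,\infty)$ be decreasing and $C^1$, with $\int_0^\infty\phi(r)r^{d-1}dr<\infty$. Then
$$\int\sup_{\Sigma\in\mathcal S}\sqrt{\det\Sigma}\;\phi(|\Sigma^{1/2}\xi|)\,d\xi=\Theta_{d,\phi}\Big(\int v\Big).$$
In particular, $\mathrm{Sh}(\mathcal S)=\Theta(\int v)$.

We also use three standard facts.

**Fact 5.2 (Log-concave densities [LV07, Section 5]).** A log-concave density with mean $\mu$ and covariance $\Sigma$ is at most $C/\sqrt{\det\Sigma}$. Its mass outside $\mu+\Sigma^{1/2}B(0,L)$ is at most $Ce^{-cL}$.

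**Fact 5.3 (Median of means).** Consider $M$ functions of a random variable, each with second moment at most $V\ge1$. From $O(V\tau^{-2}\log(2M/\beta))$ i.i.d. copies of the variable, all $M$ means can be estimated to within $\tau\le1$ with probability at least $1-\beta$.

**Fact 5.4 (Semialgebraic geometry [BCR98, vdD98]).**

1. Sets and functions defined from semialgebraic ones by first-order formulas are semialgebraic.
2. A semialgebraic family of nonempty sets has a semialgebraic choice function.
3. A semialgebraic function on a subset of $\mathbb R^d$ is $C^1$ on an open semialgebraic subset whose complement in the domain has measure zero.
4. The number of isolated points of a semialgebraic set is bounded in terms of its complexity and the ambient dimension.

In (1)–(3), the complexity of the output is bounded in terms of that of the input.

## 6 Locally private bump queries

We first construct reports from which the server can estimate the mass of any small region whose shape lies in $\mathcal S$.

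Fix a smooth $\chi\ge0$, supported in $[-1,1]^d$, with $\sum_{z\in\mathbb Z^d}\chi(\cdot-z)=1$. For a sharpness parameter $\lambda\ge1$, define the *bumps*
$$\chi_{\Sigma,t}(x):=\chi\big(\lambda\Sigma^{-1/2}(x-t)\big),\qquad\Sigma\in\mathcal S,\ t\in\mathbb R^d.$$
Define a distribution $q$ on frequencies by
$$W(\xi):=\lambda^{-d}\sup_{\Sigma\in\mathcal S}\frac{\sqrt{\det\Sigma}}{(1+|\Sigma^{1/2}\xi|/\lambda)^{d+1}},\qquad q:=\frac{W}{\int W}.$$

**Algorithm 1 (Fourier randomizer).** On input $x\in\mathbb R^d$:

1. Draw $\xi\sim q$ and an independent uniform phase $\omega\in[0,2\pi]$.
2. Draw $Y\in\{-1,1\}$ with mean $\theta\cos(\langle\xi,x\rangle+\omega)$.
3. Report $(\xi,\omega,Y)$.

**Theorem 6.1 (Bump oracle).** Algorithm 1 is $\varepsilon$-LDP. Let $\tau\in(0,1)$ and $R'\ge1$. For every $P$, the reports of
$$n=O\!\left(\frac{\mathrm{Sh}(\mathcal S)}{\varepsilon^2\tau^2}\log\frac{R'\kappa\lambda}{\tau\beta}\right)$$
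users suffice to estimate $\int\chi_{\Sigma,t}\,dP$ to within $\tau$, simultaneously for all $\Sigma\in\mathcal S$ and $t\in[-R',R']^d$, with probability at least $1-\beta$.

A translation changes only the phase of a Fourier transform, so all locations can share the same frequencies. Different shapes share frequencies to the extent that their transforms overlap. The envelope integral measures the total frequency mass that is needed.

## 7 LDP agnostic learning of multivariate mixtures

### 7.1 An upper bound for mixtures of log-concave distributions

The set where one mixture exceeds another involves intersections of differently oriented components. The shapes of these intersections need not belong to $\mathcal S$. The next lemma shows that shapes from $\mathcal S$ are nevertheless enough.

**Lemma 7.1 (Bumps witness total variation).** Let $\delta\in(0,1/2)$. For a sufficiently large $C$, set
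$$L=C\log(1/\delta),\qquad\lambda=Cm^2L^{2d}/\delta^2,\qquad N=2m(3L\lambda)^d.$$
For all $f,f'\in\mathcal L_m(\mathcal S,R)$ there is a sum $T$ of at most $N$ bumps, centered in $[-R-L,R+L]^d$, such that $0\le T\le1$ everywhere and
$$\int T(f-f')\ge d_{\rm TV}(f,f')-9\delta.$$

The proof assigns each point to the component of smallest volume that covers it, and tiles that component's region with bumps of its own shape. Only components of larger volume are present in the region. Their densities are small enough that the tiling loses little mass.

**Theorem 7.2 (Log-concave mixtures).** For every covariance model $\mathcal S$, every nonempty $\mathcal F\subseteq\mathcal L_m(\mathcal S,R)$ has a proper non-interactive $\varepsilon$-LDP $(3,\alpha,\beta)$-agnostic learner with
$$n=O\!\left(\frac{\mathrm{Sh}(\mathcal S)}{\varepsilon^2}\Big(\frac m\alpha\Big)^{4d+3}\log\frac{R\kappa}\beta\right).$$

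### 7.2 An upper bound for rotation-invariant Gaussian mixtures

Call $\mathcal S$ *rotation invariant* if $O\mathcal SO^\top=\mathcal S$ for every orthogonal $O$. For such models, a hierarchy of cubes gives the optimal dependence on $m$ and $\alpha$, up to logarithms.

**Theorem 7.3 (Gaussian mixtures).** If $\mathcal S$ is rotation invariant, then $\mathcal G_m(\mathcal S,R)$ has a proper non-interactive $\varepsilon$-LDP $(4,\alpha,\beta)$-agnostic learner with
$$n=O\!\left(\frac{m^2\,\mathrm{Sh}(\mathcal S)}{\varepsilon^2\alpha^2}\,\log^{C}\!\Big(\frac{2mR\kappa}\alpha\Big)\log\frac2\beta\right).$$

## 8 Lower bound for LDP learning of Gaussian mixtures

Set $H=\mathrm{Sh}(\mathcal S)$ if $\mathcal S$ is semialgebraic of complexity $b$. In that case, constants in this section and Appendix C may depend on $b$. For arbitrary $\mathcal S$, set $H=\mathrm{Sh}(\mathcal S)^{1/d}$.

**Theorem 8.1 (Lower bound).** Let $\alpha\le1/400$. Consider a non-interactive $\varepsilon$-LDP learner for $\mathcal G_m(\mathcal S,R)$, possibly non-proper, with accuracy $\alpha$ and failure probability $0.1$.

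1. Suppose it is agnostic with factor $\Gamma\ge1$. There are $C,c>0$, depending also on $\Gamma$, such that if $m\ge C$ and $R\ge C(m^{1/d}+\log^2\kappa)$, then
$$n\ge c\,\frac{m^2H}{\varepsilon^2\alpha^2}.$$
2. Suppose it is only realizable, and let $\ell=\log(m\kappa/(\varepsilon\alpha))$. If $m\ge C\ell^{3d}$ and $R\ge C(m^{1/d}+\ell^2)$, then
$$n\ge c\,\frac{m^2H}{\varepsilon^2\alpha^2\ell^{6d}}.$$

The proof finds a region of frequency space that the protocol neglects and hides the signal there. Fix a sufficiently small $\eta=\eta(d)\le1/(8\sqrt d)$, as specified in Appendix C. A *cell* is a set
$$\mathrm{Cell}(\Sigma,w):=\Sigma^{-1/2}B(w,\eta),\qquad\Sigma\in\mathcal S,\quad\tfrac14\le|w|\le1.$$

First, each cell supports the difference of two distributions that are close to short Gaussian mixtures.

**Lemma 8.2 (Wave packets).** For every cell there are densities $f^+,f^-$ such that $\psi=(f^+-f^-)/2$ has the following properties.

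1. $|\widehat\psi|\le1$, and $\widehat\psi$ vanishes outside $\pm\mathrm{Cell}(\Sigma,w)$.
2. $\|\psi\|_1\ge0.3$, and $\int_{|x|>y}|\psi|\le Ce^{-c\sqrt y}$ for all $y>0$.
3. For $\gamma\in(0,1/2)$, each $f^\pm$ is within total variation distance $\gamma$ of a mixture of at most $C\log^{3d}(1/\gamma)$ Gaussians. These have covariance $\Sigma$ and means of norm at most $C\log^2(1/\gamma)$.

Second, every protocol has a limited budget to spread over frequencies. Write $\psi_t=\psi(\cdot-t)$, and let $\Pi_P$ be the joint law of the reports when the inputs are drawn from $P$.

**Lemma 8.3 (Spectral measure of a protocol).** For every non-interactive $\varepsilon$-LDP protocol there are a nonnegative quadratic form $\mathcal Q$ and a measure $\nu$ on $\mathbb R^d$ of mass at most $Cn\varepsilon^2$ such that:

1. $\mathrm{KL}(\Pi_P\|\Pi_{P'})\le e\,\mathcal Q(P-P')$ for all $P,P'$.
2. For every packet $\psi$ from Lemma 8.2, and $t$ uniform on $[-R/2,R/2]^d$,
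$$\mathbb E_t\,\mathcal Q(\psi_t)\le4\nu(\mathrm{Cell}(\Sigma,w))+Cn\varepsilon^2e^{-c\sqrt R}.$$

The main step is to show that some cell receives only an $O(1/H)$ share of this budget.

**Lemma 8.4 (A neglected cell).** For every finite Borel measure $\nu$ on $\mathbb R^d$, some cell has $\nu$-measure at most $C\nu(\mathbb R^d)/H$.

A volume comparison does not prove this lemma, because $\nu$ may concentrate on frequencies that lie in many cells. In the semialgebraic case, we show that such concentration is confined to places where a certain polynomial of degree $d$ is small. That polynomial cannot be small everywhere, and we choose the cell where it is large.

## 9 Applications to covariance models

For a set $\mathcal V$ of positive definite matrices, let $\mathcal V_\kappa=\{\Sigma\in\mathcal V:\kappa^{-2}I\preceq\Sigma\preceq I\}$. If $\mathcal V$ is semialgebraic, the complexity of $\mathcal V_\kappa$ is bounded independently of $\kappa$, so Theorem 3.1 applies. Constants in this section and Appendix D may depend on $\mathcal V$.

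**Proposition 9.1 (Standard models).** Let $\mathcal V$ consist of the matrices whose $d-k$ smallest eigenvalues are equal. Then $\mathrm{Sh}(\mathcal V_\kappa)$ is $\Theta(\log\kappa)$ for $k=0$ and $\Theta(\kappa^k)$ for $1\le k\le d-1$. For diagonal matrices it is $\Theta(\log^d\kappa)$.

The case $k=0$ is the spherical model, and $k=d-1$ is the unrestricted model.

**Theorem 9.2 (Possible growth rates).** Let $\mathcal V$ be semialgebraic, with $\mathcal V_\kappa\neq\emptyset$ for large $\kappa$. There are a rational $a\in[0,d-1]$ and an integer $j\ge0$ such that $\mathrm{Sh}(\mathcal V_\kappa)=\Theta(\kappa^a\log^j\kappa)$ as $\kappa\to\infty$.

**Theorem 9.3 (Polyhedral or polynomial).** Let $\mathcal K$ be a cone of positive semidefinite matrices containing $I$, and let $\mathcal V=\{K^{-1}:K\in\mathcal K,\ K\succ0\}$.

1. If $\mathcal K$ is polyhedral, then $\mathrm{Sh}(\mathcal V_\kappa)=O(\log^C\kappa)$.
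2. If $\mathcal K$ is the set of all positive semidefinite matrices in a linear space and is not polyhedral, then $\mathrm{Sh}(\mathcal V_\kappa)=\Omega(\kappa)$.

Diagonally dominant precision matrices fall under (1), since their cone is generated by the matrices $e_ie_i^\top$ and $(e_i\pm e_j)(e_i\pm e_j)^\top$. A graphical model with an edge $\{i,j\}$ falls under (2), since the matrices $(e_i+te_j)(e_i+te_j)^\top$ span infinitely many extreme rays.

## A Omitted proofs from Sections 5 and 6

**Proof of Lemma 5.1.** The integrand is at least $\phi(1)v(\xi)$. Since $\phi(s)=\int_s^\infty|\phi'(r)|\,dr$, it is at most $\int_0^\infty v(\xi/r)|\phi'(r)|\,dr$. Integrating this bound over $\xi$ gives
$$\Big(\int v\Big)\int_0^\infty r^d|\phi'(r)|\,dr=\Big(\int v\Big)\,d\int_0^\infty\phi(r)r^{d-1}dr.$$
For the last assertion, take $\phi(r)=(2\pi)^{-d/2}e^{-r^2/2}$. ∎

**Proof of Theorem 6.1.** The pair $(\xi,\omega)$ does not depend on the input. Given this pair, each value of $Y$ has probability between $(1-\theta)/2$ and $(1+\theta)/2$. The ratio of these numbers is $e^\varepsilon$, which proves privacy.

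Fix a bump and let $h=(2\pi)^{-d}\widehat{\chi_{\Sigma,t}}$. Then
$$|h(\xi)|=(2\pi\lambda)^{-d}\sqrt{\det\Sigma}\;\big|\widehat\chi(\Sigma^{1/2}\xi/\lambda)\big|.$$
Since $\widehat\chi$ decays rapidly, $|h|\le CW$ and $\int|h|\le C$. Lemma 5.1 and a change of scale give $\int W\le C\,\mathrm{Sh}(\mathcal S)$.

From a report, form
$$Z=\frac{2Y}{\theta}\cdot\frac{\operatorname{Re}(e^{-i\omega}h(\xi))}{q(\xi)}.$$
We have $\mathbb E_\omega[2\cos(y+\omega)e^{-i\omega}]=e^{iy}$, so Fourier inversion gives $\mathbb E[Z\mid X=x]=\chi_{\Sigma,t}(x)$. Moreover,
$$\mathbb EZ^2\le\frac4{\theta^2}\int\frac{|h|^2}{q}\le\frac C{\varepsilon^2}\Big(\int W\Big)\Big(\int|h|\Big)\le\frac{C\,\mathrm{Sh}(\mathcal S)}{\varepsilon^2}.$$

A bump is supported within distance $\sqrt d$ of its center. Hence the map $(\Sigma^{-1/2},t)\mapsto\chi_{\Sigma,t}$ is $C\lambda\kappa$-Lipschitz into the supremum norm. The relevant bumps therefore have a $\tau/2$-net, consisting of bumps, of size $(CR'\kappa\lambda/\tau)^C$. Apply Fact 5.3 to the net with accuracy $\tau/2$, and answer each query by a nearest net point. ∎

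## B Omitted proofs from Section 7

**Proof of Lemma 7.1.** Write $f-f'=\sum_{i=1}^{2m}c_ig_i$, where $\sum|c_i|\le2$ and $g_i$ is log-concave with mean $\mu_i$ and covariance $\Sigma_i$. Let $V_i=\sqrt{\det\Sigma_i}$, and order the components so that $V_1\le\dots\le V_{2m}$.

*Rounding.* Let $E_i=\mu_i+\Sigma_i^{1/2}B(0,L)$ and $h=\delta/(2L)^d$. Define
$$\widetilde g_i=\mathbf 1_{E_i}\,\frac h{V_i}\left\lfloor\frac{V_ig_i}h\right\rfloor,\qquad p=\sum_ic_i\widetilde g_i.$$
Truncation costs at most $\delta$ by Fact 5.2. Rounding costs at most $\delta$, since $\mathrm{vol}(E_i)\le(2L)^dV_i$. Therefore
$$\|p-(f-f')\|_1\le4\delta.$$

By log-concavity and Fact 5.2, each $\widetilde g_i$ is a linear combination of indicators of at most $C/h$ convex sets. Let $\mathcal C$ consist of all these sets together with the $E_i$. Then $|\mathcal C|\le CmL^d/\delta$.

*Tiling.* The sets
$$U_j=\big(\{p>0\}\cap E_j\big)\setminus\bigcup_{i<j}E_i$$
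partition $\{p>0\}$, and each is a Boolean combination of members of $\mathcal C$. Only components $i\ge j$ contribute to $p$ on $U_j$, so
$$0<p\le C/V_j\quad\text{on }U_j.\tag{B.1}$$

The bumps $\chi_{\Sigma_j,t}$ with $t\in\mu_j+\lambda^{-1}\Sigma_j^{1/2}\mathbb Z^d$ form a partition of unity. Let $T_j$ be the sum of those whose box $t+\lambda^{-1}\Sigma_j^{1/2}[-1,1]^d$ lies in $U_j$, and let $T=\sum_jT_j$. Then $0\le T_j\le\mathbf 1_{U_j}$, so $0\le T\le1$. The centers used in $T_j$ lie in $E_j$, which gives the bounds on their number and location.

*The loss.* Use the coordinates $\Sigma_j^{-1/2}(x-\mu_j)$. If $x\in U_j$ and $T_j(x)<1$, then some box containing $x$ is not contained in $U_j$. That box meets the boundary of a member of $\mathcal C$. So $x$ is within distance $2\sqrt d/\lambda$ of this boundary.

For $s\le1$, the points of $B(0,L)$ within distance $s$ of the boundary of a convex set have volume at most $CL^{d-1}s$. To see this, intersect the set with $B(0,3L)$ and use monotonicity of surface area for its inner and outer parallel bodies.

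Returning to the original coordinates multiplies volume by $V_j$. With (B.1), this gives
$$\int p\,(\mathbf 1_{U_j}-T_j)\le C|\mathcal C|L^{d-1}/\lambda\le\delta/(2m).$$
Summing over $j$,
$$\int T(f-f')\ge\int Tp-4\delta\ge\int p_+-5\delta\ge d_{\rm TV}(f,f')-9\delta.\qquad∎$$

**Proof of Theorem 7.2.** Let $\delta=\alpha/12$, and take $L,\lambda,N$ from Lemma 7.1. Apply Theorem 6.1 with $\tau=\delta/N$ and $R'=R+L$. Since
$$\tau^{-2}=O\big((m/\alpha)^{4d+2}\log^C(2/\alpha)\big),$$
the stated number of users suffices. Condition on the success of the oracle.

Let $\mathcal T$ consist of all sums of at most $N$ bumps, centered in $[-R',R']^d$, that take values in $[0,1]$. Adding the estimates of the summands gives $\widehat a(T)$ with $|\widehat a(T)-\int T\,dP|\le\delta$. Define
$$\Delta(f)=\sup_{T\in\mathcal T}\Big|\int Tf-\widehat a(T)\Big|.$$
Output $\widehat f\in\mathcal F$ with $\Delta(\widehat f)\le\inf_{\mathcal F}\Delta+\delta$. It can be chosen from a fixed countable $L_1$-dense subset of $\mathcal F$.

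For every $f\in\mathcal F$ we have $\Delta(f)\le d_{\rm TV}(f,P)+\delta$. Lemma 7.1 then gives
$$d_{\rm TV}(\widehat f,f)\le\Delta(\widehat f)+\Delta(f)+9\delta\le2d_{\rm TV}(f,P)+12\delta.$$
The triangle inequality finishes the proof. ∎

**Proof of Theorem 7.3.** Let $\sigma(\Sigma)^2$ be the least eigenvalue of $\Sigma$. By rotation invariance, $v\ge\sqrt{\det\Sigma}$ on $B(0,1/\sigma(\Sigma))$. Hence
$$\sqrt{\det\Sigma}\,/\,\sigma(\Sigma)^d\le C\,\mathrm{Sh}(\mathcal S)\qquad(\Sigma\in\mathcal S).\tag{B.2}$$
Let $\delta=c\alpha$, $L=C\log(1/\delta)$ and $\ell=\log(2mR\kappa/\alpha)$.

*Approximation.* For a component $\mathcal N(\mu,\Sigma)$, take the dyadic cubes with side in $(\sigma(\Sigma)/2,\sigma(\Sigma)]$ that meet $\mu+\Sigma^{1/2}B(0,L)$. By (B.2), there are $O(L^d\,\mathrm{Sh}(\mathcal S))$ of them.

In standardized coordinates, each cube has diameter at most $\sqrt d$ and their union has volume $O(L^d)$. By Fourier inversion, the $k$-th derivative of $\varphi_I$ in a unit direction is at most $\sqrt{k!}$ in absolute value. So Taylor polynomials of degree $k=O(\log(1/\delta))$ on these cubes, with zero elsewhere, approximate the component to $L_1$ error $\delta$.

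For two mixtures $f,f'$, this gives a piecewise polynomial $p$ with $\|p-(f-f')\|_1\le2\delta$. Form the forest of all chosen cubes, their ancestors up to side one, and the children of those proper ancestors. It has at most $m\,\mathrm{Sh}(\mathcal S)\ell^C$ leaves, and $p$ is a polynomial on each leaf.

*Tests.* Univariate polynomials of degree $k$ satisfy $\|g'\|_{L_1[0,1]}\le Ck^2\|g\|_{L_1[0,1]}$ [HST37]. Split each leaf into dyadic subcubes of relative side between $c/k^2$ and $2c/k^2$, and let $\bar p$ be the average of $p$ on each subcube. Applying this inequality in each coordinate, together with the $L_1$ Poincaré inequality, gives $\|p-\bar p\|_1\le\|p\|_1/3$.

The set $A_{f,f'}=\{\bar p>0\}$ is a disjoint union of at most $s=m\,\mathrm{Sh}(\mathcal S)\ell^C$ dyadic cubes. Since $\int_{A_{f,f'}}p=\frac12(\|\bar p\|_1+\int p)$,
$$\int_{A_{f,f'}}(f-f')\ge\tfrac23d_{\rm TV}(f,f')-O(\delta).\tag{B.3}$$

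*Protocol.* All cubes used lie in a fixed box with integer corners and belong to $J=O(\ell)$ levels. At each level, treat the exterior of the box as one more cube. Following [CKS19], a user chooses a uniform level and independent uniform signs $h_Q$ for its cubes. They report these together with a sign $Y$ of mean $\theta h_{Q(X)}$, where $Q(X)$ is the cube containing their input. This is $\varepsilon$-LDP.

Let $A$ be a disjoint union of at most $s$ cubes. Set $Z=(JY/\theta)\sum h_Q$, summing over the cubes of this union at the reported level. Then $\mathbb EZ=P(A)$ and $\mathbb EZ^2\le Js/\theta^2$.

Discretizing the parameters gives a $\delta$-cover of $\mathcal G_m(\mathcal S,R)$, contained in the class, of size $e^{O(m\ell)}$. By Fact 5.3, the stated number of users estimates $P(A_{f,f'})$ to within $\delta$ for all pairs in the cover.

Output the member $\widehat f$ of the cover that minimizes the largest discrepancy on these sets. For every $f$ in the cover, (B.3) gives
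$$\tfrac23d_{\rm TV}(\widehat f,f)\le2d_{\rm TV}(f,P)+O(\delta).$$
The triangle inequality yields the factor $4$. ∎

## C Omitted proofs from Section 8

We first specify $\eta$. By equivalence of norms, every homogeneous polynomial $J$ of degree $d$ on $\mathbb R^d$ satisfies $|\nabla J|\le C\max_{|u|=1}|J(u)|$ on $B(0,2)$. We can therefore choose $\eta\le1/(8\sqrt d)$, depending only on $d$, so that for every such $J$,
$$|J|\ge\tfrac12|J(u_0)|\ \text{ on }B(u_0,4\eta),\quad\text{whenever }u_0\text{ maximizes }|J|\text{ on the unit sphere}.\tag{C.1}$$

**Proof of Lemma 8.2.** Choose a probability density $F$ such that $\widehat F$ is supported in $B(0,\eta)$ and $F(x)\le Ce^{-c\sqrt{|x|}}$. For instance, rescale a tensor product of the bump $\exp(-1/(1-y^2))\mathbf 1_{|y|<1}$, and normalize the square of its Fourier transform. This decay rate for the transform of the bump is classical.

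Since $|w|>\eta$, the functions $F^\pm(x)=F(x)(1\pm\cos\langle w,x\rangle)$ are probability densities. Let $f^\pm$ be the density of $\Sigma^{1/2}(U+Z)$, where $U\sim F^\pm$ and $Z\sim\mathcal N(0,I)$ are independent. With $u=\Sigma^{1/2}\zeta$,
$$\widehat\psi(\zeta)=\tfrac12e^{-|u|^2/2}\big(\widehat F(u-w)+\widehat F(u+w)\big).$$
This proves (1). Taking $u=w$ gives $\|\psi\|_1\ge\frac12e^{-1/2}>0.3$. The tail bound in (2) follows from those of $U$ and $Z$, since $\Sigma\preceq I$.

For (3) we match moments, as in [GV01]. Condition $F^\pm$ on $[-L,L]^d$ for an integer $L=O(\log^2(1/\gamma))$, at a cost of at most $\gamma/2$. Split this box into unit cubes. Let $G$ be the conditional law on one of them, translated to $[0,1]^d$.

By Carathéodory's theorem, some distribution $G'$ on $[0,1]^d$ with at most $(k+1)^d$ atoms has the same moments as $G$ up to degree $k$. Let $D=G-G'$. By Cauchy–Schwarz,
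$$\|D*\varphi_I\|_1^2\le\int\frac{(D*\varphi_I)^2}{\varphi_I}=\iint e^{\langle y,y'\rangle}\,dD(y)\,dD(y')\le4\sum_{j>k}\frac{d^j}{j!}.$$
This is at most $\gamma^2$ for some $k=O(\log(1/\gamma))$. Make this replacement in every cube and apply $\Sigma^{1/2}$. The resulting mixture has at most $(2L)^d(k+1)^d$ components, with means of norm at most $\sqrt d\,L$. ∎

**Proof of Lemma 8.3.** Let $M_i$ be the law of $\mathcal M_i(0)$. By privacy, $\mathcal M_i(x)$ has a jointly measurable density $1+r_i(x,z)\in[e^{-\varepsilon},e^\varepsilon]$ with respect to $M_i$. In particular, $|r_i|\le2\varepsilon$. For a finite signed measure $D$, define
$$\mathcal Q(D)=\sum_{i=1}^n\int\Big(\int r_i(x,z)\,dD(x)\Big)^2M_i(dz).$$
The reports are independent, and their densities are at least $1/e$. The inequality $\mathrm{KL}\le\chi^2$, applied to each report, gives (1).

Let $r_i^0(x,z)=r_i(x,z)\mathbf 1_{[-R,R]^d}(x)$, and let $\nu$ have density
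$$(2\pi R)^{-d}\sum_i\int|\widehat{r_i^0}(\zeta,z)|^2M_i(dz),$$
where the transform is taken in $x$. This density is even. By Plancherel's theorem, its integral is at most $2^{d+2}n\varepsilon^2$. Enlarging the range of $t$ to $\mathbb R^d$ and using Plancherel again,
$$\mathbb E_t\sum_i\int\Big(\int\psi_t\,r_i^0\,dx\Big)^2M_i(dz)\le\int|\widehat\psi|^2d\nu\le2\nu(\mathrm{Cell}(\Sigma,w)).$$
If $x\notin[-R,R]^d$, then $|x-t|>R/2$. Hence $|\int\psi_t(r_i-r_i^0)\,dx|\le C\varepsilon e^{-c\sqrt R}$. Now (2) follows from $(y+y')^2\le2y^2+2y'^2$. ∎

The lemma also holds with shared randomness, by averaging $\mathcal Q$ and $\nu$ over it. So does Theorem 8.1.

**Proof of Lemma 8.4.** We begin with semialgebraic $\mathcal S$. All complexities below are bounded in terms of $d$ and $b$.

*Step 1: a frame for each frequency.* By Fact 5.4, on $\{v>0\}$ we can choose $\Sigma(\xi)\in\mathcal S$ semialgebraically so that
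$$r(\xi):=|\Sigma(\xi)^{1/2}\xi|<1,\qquad\sqrt{\det\Sigma(\xi)}\ge v(\xi)/2.$$
If $r(\xi)<1/4$, then $v(4\xi)\ge v(\xi)/2$. Such $\xi$ therefore contribute at most $2\cdot4^{-d}\int v\le\frac12\int v$ to the integral of $v$.

For each remaining $\xi$, choose semialgebraically an orthogonal $O(\xi)$ with $O(\xi)e_1=\Sigma(\xi)^{1/2}\xi/r(\xi)$. Set
$$A(\xi)=r(\xi)\,\Sigma(\xi)^{-1/2}O(\xi).$$
After discarding a null set, $A$ is $C^1$ on an open semialgebraic set $\Omega$, and
$$A(\xi)e_1=\xi,\qquad|\det A(\xi)|^{-1}\ge\frac{v(\xi)}2,\qquad\int_\Omega v\ge\frac12\int v.\tag{C.2}$$

*Step 2: a cell for each frequency.* For $\xi\in\Omega$, define
$$J_\xi(u)=\det\big[\partial_1A(\xi)u,\ \dots,\ \partial_dA(\xi)u\big].$$
This is a homogeneous polynomial of degree $d$ in $u$. Differentiating $A(\xi)e_1=\xi$ gives $J_\xi(e_1)=1$. Let
$$E(\xi)=\{A(\xi)u:\ |u|<2,\ |J_\xi(u)|\ge1/2\}.$$
By (C.1), there is a unit vector $u_0$ such that $E(\xi)$ contains
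$$A\,B(u_0,4\eta)=\Sigma^{-1/2}B(rOu_0,4r\eta)\supseteq\mathrm{Cell}(\Sigma,rOu_0).$$
Here $A,\Sigma,r,O$ are evaluated at $\xi$, and we used $1/4\le r<1$.

*Step 3: bounded overlap at every point.* Fix $\zeta\in\mathbb R^d$. Let $X_\zeta=\{\xi\in\Omega:\zeta\in E(\xi)\}$ and $G(\xi)=A(\xi)^{-1}\zeta$. Differentiating $A(\xi)G(\xi)=\zeta$ gives $A\,\partial_iG=-(\partial_iA)G$. With (C.2), it follows that
$$|\det DG(\xi)|=\frac{|J_\xi(G(\xi))|}{|\det A(\xi)|}\ge\frac{v(\xi)}4>0\qquad(\xi\in X_\zeta).$$

By the inverse function theorem, every point of $X_\zeta\cap G^{-1}(u)$ is an isolated point of $\{\xi\in\Omega:A(\xi)u=\zeta\}$. By Fact 5.4(4), there are at most $C$ such points, uniformly in $u$ and $\zeta$. Since $G(X_\zeta)\subseteq B(0,2)$, the area formula gives
$$\int_{X_\zeta}v\le4\int_{X_\zeta}|\det DG|=4\int_{B(0,2)}\#\big(X_\zeta\cap G^{-1}(u)\big)\,du\le C.$$

*Step 4: averaging.* By Fubini's theorem,
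$$\int_\Omega v(\xi)\,\nu(E(\xi))\,d\xi=\int\Big(\int_{X_\zeta}v\Big)\nu(d\zeta)\le C\nu(\mathbb R^d).$$
By (C.2) and Lemma 5.1, $\int_\Omega v\ge c\,\mathrm{Sh}(\mathcal S)$. So some $E(\xi)$ has measure at most $C\nu(\mathbb R^d)/\mathrm{Sh}(\mathcal S)$, and so does the cell it contains.

*Arbitrary $\mathcal S$.* Suppose every cell has measure at least $p$. Fix $\Sigma\in\mathcal S$, and let $Z$ be a matrix whose $i$-th column lies in $\mathrm{Cell}(\Sigma,e_i)$ for each $i$. Then $\|\Sigma^{1/2}Z-I\|\le\eta\sqrt d\le1/2$, so
$$\Sigma^{-1}\preceq4ZZ^\top\preceq9\Sigma^{-1}.$$
These matrices have $\nu^{\otimes d}$-measure at least $p^d$. By (5.1),
$$p^d\varphi_{\Sigma^{-1}}(\xi)\le3^d\int_{\det Z\ne0}\varphi_{4ZZ^\top}(\xi)\,\nu^{\otimes d}(dZ).$$
The right side does not depend on $\Sigma$. Taking the supremum over $\Sigma$ and integrating over $\xi$ gives $p^d\,\mathrm{Sh}(\mathcal S)\le3^d\nu(\mathbb R^d)^d$. ∎

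**Proof of Theorem 8.1.** Take $\mathcal Q$ and $\nu$ from Lemma 8.3, a neglected cell from Lemma 8.4, and its packet from Lemma 8.2. The assumption on $R$ gives $e^{-c\sqrt R}\le\kappa^{-d}\le1/H$. By Markov's inequality, at least half of the shifts $t\in[-R/2,R/2]^d$ satisfy
$$\mathcal Q(\psi_t)\le Cn\varepsilon^2/H.\tag{C.3}$$

*Parameters.* In case (1), set $\gamma=1/(400\Gamma)$. In case (2), we may assume $n\le n^*:=m^2\kappa^d/(\varepsilon^2\alpha^2)$, and we set $\gamma=1/(400n^*)$.

Let $m_1=O(\log^{3d}(1/\gamma))$ bound the number of components in Lemma 8.2(3), and let $k=\lfloor(m-1)/m_1\rfloor$. The assumptions give $m\ge2m_1$, so $k\ge m/(4m_1)$.

Choose a constant $y_0$ such that at most a quarter of the $L_1$ mass of $\psi$ lies outside $B(0,y_0)$. Since $R\ge Cm^{1/d}$, we can greedily choose shifts $t_1,\dots,t_k$ that satisfy (C.3) and are at pairwise distance at least $2y_0$.

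*Hard instances.* Let $\rho=400\alpha\le1$. For $s\in\{-1,1\}^k$, define
$$P_s=(1-\rho)\,\mathcal N(0,\Sigma)+\frac\rho k\sum_{j=1}^kf^{s_j}(\cdot-t_j).$$
By Lemma 8.2(3) and the assumption on $R$, each $P_s$ is within distance $\rho\gamma$ of a member of $\mathcal G_m(\mathcal S,R)$.

We have $P_s-P_{s'}=(2\rho/k)\sum_{j:s_j\ne s'_j}s_j\psi_{t_j}$. The balls $B(t_j,y_0)$ are disjoint, so the reverse triangle inequality gives
$$d_{\rm TV}(P_s,P_{s'})\ge\frac\rho k\cdot\frac{\|\psi\|_1}2\,d_{\rm Ham}(s,s')\ge\frac{0.15\rho}k\,d_{\rm Ham}(s,s').\tag{C.4}$$

*Decoding.* On input $P_s$, the learner has error at most $2\alpha$ with probability at least $0.89$. In case (1), this follows from its guarantee, since $\Gamma\rho\gamma=\alpha$. In case (2), replacing $P_s$ by its approximant changes the law of the entire sample by at most $n\rho\gamma\le1/400$, and $\rho\gamma\le\alpha$.

Let $P_{\widehat s}$ be a hard instance nearest to the output. On success, $d_{\rm TV}(P_{\widehat s},P_s)\le4\alpha$, so (C.4) gives $d_{\rm Ham}(\widehat s,s)\le k/15$. The expected Hamming error is therefore at most $k/15+0.11k<k/5$.

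For uniform $s$, Assouad's inequality bounds this error below by
$$\frac k2\Big(1-\max_{d_{\rm Ham}(s,s')=1}d_{\rm TV}(\Pi_{P_s},\Pi_{P_{s'}})\Big).$$
So some neighboring pair, differing in a coordinate $j$, has report laws at distance at least $3/5$. Pinsker's inequality, Lemma 8.3(1) and (C.3) give
$$\frac12\le\mathrm{KL}(\Pi_{P_s}\|\Pi_{P_{s'}})\le e\Big(\frac{2\rho}k\Big)^2\mathcal Q(\psi_{t_j})\le\frac{Cn\varepsilon^2\alpha^2m_1^2}{m^2H}.$$
In case (1), $m_1$ is a constant. In case (2), $m_1=O(\ell^{3d})$. ∎

## D Omitted proofs from Section 9

**Proof of Proposition 9.1.** If $|\Sigma^{1/2}\xi|<1$, the smallest standard deviation of $\Sigma$ is less than $1/|\xi|$. In the first model it has multiplicity at least $d-k$, and the other standard deviations are at most one. Placing $\xi$ in the smallest eigenspace shows that the resulting bound is sharp:
$$v(\xi)=\min\{1,|\xi|^{k-d}\}\,\mathbf 1_{|\xi|<\kappa}.$$
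Integrate and apply Lemma 5.1. For diagonal matrices, the integrand in Definition 2.3 is a product of $d$ univariate integrands, each with integral $\Theta(\log\kappa)$. ∎

**Proof of Theorem 9.2.** The region under the graph of $v$ is a bounded semialgebraic set that depends semialgebraically on $\kappa$. By [CLR00], the volume of such a family is a polynomial in finitely many globally subanalytic functions of $\kappa$ and their logarithms.

A globally subanalytic function of one variable has a convergent Puiseux expansion at infinity. If the function is positive, its logarithm is a rational multiple of $\log\kappa$ plus such an expansion. So, for large $\kappa$, $\int v$ is a finite sum $\sum_ju_j(\kappa)\log^j\kappa$ with Puiseux coefficients $u_j$.

Its leading term has the form $c\kappa^a\log^j\kappa$ with $a$ rational. Since $\mathrm{Sh}\ge1$, we have $a\ge0$. Comparison with the unrestricted model gives $a\le d-1$. ∎

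**Proof of Theorem 9.3.** *(1)* Let $K_1,\dots,K_J$ generate $\mathcal K$, normalized so that $\|K_i\|=1$. If $K=\sum t_iK_i$ with $t_i\ge0$ and $I\preceq K\preceq\kappa^2I$, then every $t_i\le\kappa^2$.

Round each $\max\{t_i,1\}$ up to a power of two. The resulting matrix $K'$ satisfies
$$K\preceq K'\preceq2K+JI\preceq(J+2)K.$$
There are $O(\log^J\kappa)$ possible matrices $K'$, so (5.1) proves the claim.

*(2)* The cone $\mathcal K$ is closed, pointed and not polyhedral, so it has infinitely many extreme rays. Distinct extreme rays have distinct ranges. Indeed, if $K,K'\in\mathcal K$ have the same range, then $K-tK'\in\mathcal K$ for small $t>0$, and extremality of $K$ makes them proportional.

Hence, for some rank $r$, infinitely many ranges of dimension $r$ occur. Let $B=B(0,1)$ and
$$U=\bigcup\{K^{1/2}B:\ K\in\mathcal K,\ \operatorname{rank}K=r,\ \|K\|\le1\}.$$
This set is semialgebraic, and its Zariski closure contains infinitely many $r$-dimensional subspaces. If the closure had dimension $r$, each of these subspaces would be one of its finitely many irreducible components. So $\dim U\ge r+1$. Thus $U$ contains a smooth piece of dimension $r+1$, and $\mathrm{vol}(B+sU)\ge cs^{r+1}$ for $s\ge1$.

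Take $s=\sqrt{\kappa^2-1}$. For $K$ as in the definition of $U$, the matrix $\Sigma=(I+s^2K)^{-1}$ lies in $\mathcal V_\kappa$ and satisfies $\sqrt{\det\Sigma}\ge\kappa^{-r}$. The ellipsoid $\Sigma^{-1/2}B$ contains both $B$ and $sK^{1/2}B$, so it contains half their Minkowski sum. Therefore $v\ge\kappa^{-r}$ on $\frac12(B+sU)$, which gives $\int v\ge c\kappa$. Lemma 5.1 completes the proof. ∎
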